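# Nearly tight hypothesis-margin bounds for nearest neighbor classification with a learned Mahalanobis metric

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distance metric learning; Hypothesis margins; Leave-one-out error; Generalization bounds

## Abstract

A Mahalanobis metric for the nearest neighbor classifier is often learned by enlarging the leave-one-out hypothesis margins of the training samples. In this paper, the worst-case generalization gap of this approach is determined up to logarithmic factors in the sample size $N$, jointly in the rank, the margin, and the empirical loss. The upper bound needs no stability assumption and does not depend on the dimensionality or the number of classes. In particular, for data in the unit ball, a normalized metric of rank $l$ that gives every training sample margin $\theta$ has error $\tilde O(l\,\theta^{-\omega}/N)$, where $\omega=\max\{1,2l/(l+2)\}$. Lower bounds show that no learning algorithm has a better exponent.

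## 1. Introduction

The metric of a nearest neighbor (NN) classifier is commonly learned from the same samples that later serve as prototypes. A natural criterion is the hypothesis margin, which compares the distances from a sample to its nearest miss and its nearest hit [2]. This paper asks how much a large margin on the training set says about the error on new samples.

Chang [1] proposed a boosting algorithm for this criterion. Theorem 5 of [1] bounds the generalization error by a clipped leave-one-out error plus a remainder, uniformly over metric matrices of a given rank. However, the remainder involves a stability constant of the NN classifier, and the bound exceeds one for the value of that constant established in [1]. Even with a stability constant of zero, the explicit remainder decreases only as $N^{-1/4}$.

For a fixed metric, Rogers and Wagner [3] bounded the mean squared error of the leave-one-out estimate. The exponential inequalities in [4,5] involve constants that grow with the dimensionality. Bax et al. [6] obtained dimension-free exponential bounds for a different estimator and proposed the extension to learned metrics as future work. Maurer [7] studied the related Good–Turing estimate in metric spaces. Margin bounds for NN classifiers are known for selected features [2] and for doubling spaces [8,9]. In these bounds, the exponent of the margin grows with the dimension, and a learned linear map is not covered.

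On the other hand, Verma and Branson [10] and Jain et al. [11] bounded the sample complexity of metric learning for losses on pairs or triplets. These bounds do not apply to nearest hits and misses, which depend on the metric and on the whole training set. For halfspaces, the dependence on the margin and on the empirical loss is understood [12,13], and the complexity is the inverse square of the margin.

In this study, the corresponding dependence is found for the NN classifier with a learned metric. There are two results.

First, we bound the generalization error by the same empirical term as in [1], with coefficient one. No stability assumption is made. Up to logarithms, the remainder is at most of order $N^{-1/2}$, and it is of order $N^{-1}$ when the empirical term vanishes.

Second, we show that the remainder is optimal up to logarithms. The exponent of the inverse margin turns out to depend on the rank. For zero empirical loss it is $1$ at ranks one and two, $6/5$ at rank three, and $4/3$ at rank four, and it increases to $2$.

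Section 2 states the bounds, Section 3 compares them with earlier ones, and Section 4 concludes. The proofs are in the appendices.

## 2. The proposed bounds

### 2.1. The loss function

Let $\mathcal X=(z_1,\dots,z_N)$, with $z_i=(\mathbf x_i,y_i)$ and $N\ge3$, be drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal Z=\mathbb R^n\times\{1,\dots,c\}$. The measurement vectors are assumed to lie in a ball of radius $r$. Denote by $\mathcal X^{\setminus i}$ the sequence without its $i$th entry.

A metric matrix $\mathbf M$ is a positive semi-definite matrix, and $\|\mathbf v\|_{\mathbf M}^2=\mathbf v^T\mathbf M\mathbf v$. Let $\mathfrak M_l$ be the set of metric matrices of rank at most $l$ with spectral norm $\|\mathbf M\|_s\le1$. The hypothesis margin of $z=(\mathbf x,y)$ with respect to a nonempty prototype set $\mathcal S$ is

$$\Delta_{\mathbf M}(z,\mathcal S)=\min_{(\mathbf x',y')\in\mathcal S,\ y'\ne y}\|\mathbf x-\mathbf x'\|_{\mathbf M}^2-\min_{(\mathbf x',y')\in\mathcal S,\ y'=y}\|\mathbf x-\mathbf x'\|_{\mathbf M}^2,$$

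where $\min\emptyset=+\infty$. Prototypes with $y'=y$ are *hits*, and the others are *misses*. With the clipped loss $\mathcal L_\theta(t)=\min\{1,\max\{0,1-t/\theta\}\}$, define

$$er(\mathbf M)=\mathcal D\{z:\Delta_{\mathbf M}(z,\mathcal X)\le0\},\qquad \hat{er}^\theta_{loo}(\mathbf M)=\frac1N\sum_{i=1}^N\mathcal L_\theta\big(\Delta_{\mathbf M}(z_i,\mathcal X^{\setminus i})\big).$$

For two classes these are the quantities in Theorem 5 of [1]. As there, a tie counts as an error, so an upper bound on $er$ holds for every tie-breaking rule.

Throughout, $\Lambda=\ln N$, and $C$ and $c_0$ denote positive absolute constants whose values may change.

### 2.2. A bound for a fixed dissimilarity

The following auxiliary inequality takes the place of stability. Let $\psi$ be a measurable, symmetric, integer-valued function on $\mathcal Z^2$, and put $\psi(z,\mathcal S)=\min_{z'\in\mathcal S}\psi(z,z')$. For a set $E$ of integers, define

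$$R(\psi,E)=\mathcal D\{z:\psi(z,\mathcal X)\in E\},\qquad V(\psi,E)=\#\{i:\psi(z_i,\mathcal X^{\setminus i})\in E\}.$$

**Lemma 1.** *Fix $\psi$, $E$, and $t\ge1$. With probability at least $1-(N+1)e^{-t}$,*

$$NR\le V+15\sqrt{Vt\Lambda}+26\,t\Lambda.\tag{1}$$

**Proof.** See Appendix A.

### 2.3. A bound on the generalization error

For an integer $l\ge1$ and a margin $0<\theta\le4r^2$, put

$$a=\frac{4r^2}{\theta},\qquad q=\max\{l,2\},\qquad \omega=\frac{2q}{q+2}.$$

For $m\ge0$, with $0^0=1$, define

$$\Phi(m)=\sqrt{l\,a\,m}+\sqrt l\;a\;m^{\frac12-\frac1q}+l\,a^{\omega}.\tag{2}$$

Our main theorem states that $\Phi$ controls the generalization gap.

**Theorem 2.** *Let $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $l\ge1$, all $\mathbf M\in\mathfrak M_l$, and all $0<\theta\le4r^2$,*

$$er(\mathbf M)\le\frac mN+\frac{C\ln^4N}{N}\left(\Phi(m)+\sqrt{m\ln\frac1\delta}+\ln\frac1\delta\right),\qquad\text{where } m=N\,\hat{er}^\theta_{loo}(\mathbf M).\tag{3}$$

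**Proof.** See Appendix B.

The exponent $\omega$ can be explained informally as follows, with $r=1$. If the nearest neighbor of a sample is at distance $\rho\ge\sqrt\theta$, then its margin is determined to accuracy $\theta$ by distances known to accuracy $\theta/\rho$. Describing the linear map to that accuracy costs about $l\rho^2/\theta^2$. In a space of dimension $l$, only about $\rho^{-l}$ samples can have a nearest neighbor farther than $\rho$. For $l\ge2$, the two quantities balance at $\rho\approx\theta^{2/(l+2)}$. To obtain the middle term of (2) as well, the proof describes the metric with a different accuracy at each scale $\rho$.

The boosting algorithm of [1] reduces the loss $B(\mathbf M)=N^{-1}\sum_i\exp(-\Delta_{\mathbf M}(z_i,\mathcal X^{\setminus i}))$. Theorem 2 applies to this loss as well.

**Corollary 3.** *With probability at least $1-\delta$, inequality (3) holds for every nonzero metric matrix $\mathbf M$, with $l=\operatorname{rank}\mathbf M$, $a=\max\{1,4r^2\|\mathbf M\|_s\}$, and any $m\ge NB(\mathbf M)$.*

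**Proof.** Apply Theorem 2 to $\mathbf M/\|\mathbf M\|_s$ with $\theta=4r^2/a\le1/\|\mathbf M\|_s$. The clipped error is at most $B(\mathbf M)$, because $\mathcal L_\theta$ is nondecreasing in $\theta$ and $\mathcal L_1(t)\le e^{-t}$. The right-hand side of (3) is nondecreasing in $m$. □

Section 2.2.3 of [1] gives $B(\mathbf M_T)\le\prod_{t\le T}\sqrt{1-\gamma_t^2}$ for the matrix obtained after $T$ rounds with edges $\gamma_t$. Corollary 3 converts this training guarantee into a generalization guarantee.

### 2.4. Lower bounds

The function $\Phi$ cannot be replaced by one of smaller order, even for two classes and orthogonal projections.

**Theorem 4.** *Let $l\ge1$, $a=4r^2/\theta\ge2^{27}$, and $m\ge0$ satisfy $\max\{m,la^\omega\}\le N/\ln N$. Then there are $n\le2la^\omega$ and a two-class distribution on a ball of radius $r$ in $\mathbb R^n$ with the following property. With probability at least $3/4$, some orthogonal projection $\mathbf M$ of rank $l$ satisfies*

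$$\hat{er}^\theta_{loo}(\mathbf M)\le\frac mN\qquad\text{and}\qquad er(\mathbf M)\ge\hat{er}^\theta_{loo}(\mathbf M)+c_0\frac{\Phi(m)}N.$$

**Proof.** See Appendix C.

The condition $la^\omega\le N/\ln N$ holds whenever (3) is nontrivial. Replacing a larger $m\le N$ by $N/\ln N$ changes $\Phi$ by a factor of at most $\sqrt{\ln N}$. Thus, for $a$ above an absolute constant, Theorems 2 and 4 agree up to logarithms over the whole nontrivial range.

At zero empirical loss, the lower bound extends to all learning algorithms. For given $l$, $\theta$, and $N$, call $\mathcal D$ *separable* if, with probability at least $1-1/N$, some $\mathbf M\in\mathfrak M_l$ has $\hat{er}^\theta_{loo}(\mathbf M)=0$.

**Corollary 5.** *Let $a\ge2^{27}$ and $la^\omega\le N/\ln N$. Let $\mathcal E$ be the infimum, over all learning algorithms, of the worst-case expected error over separable two-class distributions on balls of radius $r$ of any dimensionality. Then*

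$$c_0\frac{l\,a^\omega}{N}\le\mathcal E\le C\,\frac{l\,a^\omega\ln^4N}{N}.$$

*The upper bound is attained by the NN classifier that uses a matrix in $\mathfrak M_l$ of zero clipped error whenever one exists.*

**Proof.** See Appendix C.

## 3. Discussions

### 3.1. Comparisons with related bounds

The remainder in Theorem 5 of [1] contains the term $\beta^*/\theta$, where $\beta^*$ is the stability constant. For the value $\beta^*=4r^2$ established there, this term equals $a\ge1$. Now let $r=1$ and allow any $\beta^*\ge0$. The explicit remainder of [1] is then at least $\varepsilon_0=l\sqrt a\,N^{-1/4}$. Whenever $\varepsilon_0\le1$,

$$\frac{\Phi(m)}N\le\sqrt{\frac{la}N}+a\sqrt{\frac lN}+\frac{la^2}N\le3\varepsilon_0^2.$$

Hence, for fixed $\delta$ and up to logarithms, the new remainder is at most the square of the old one, whatever the stability constant may be.

The other bounds use different empirical terms, so only their complexity terms are compared.

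- In an $l$-dimensional space, the bounds of [2,8,9] involve the $l$th power of an inverse margin in unsquared distance. A margin of $\theta$ in squared distance guarantees no more than $\sqrt\theta$ in distance, so this power is at least of order $a^{l/2}$. We have $\omega<l/2$ for all $l\ge3$, although our metric is learned.
- For Lipschitz pair losses, the norm-based bound of [10] has order $a\sqrt{l/N}$. The first two terms of $\Phi(m)/N$ are smaller by factors of at least $\sqrt a$ and $N^{1/q}$, respectively. The bound of [10] for general Lipschitz classifiers contains the dimension term $n/\sqrt N$.
- The quadratic dependence on the inverse margin that is optimal for halfspaces [12,13] is approached here only as the rank grows.

### 3.2. Scope of the results

A logarithmic gap remains between the upper and lower bounds, and the constants have not been optimized. The lower bounds concern high-dimensional data, and smaller remainders may hold when $n$ is small. The construction that forces the term $\sqrt{lam}$ uses the convention of [1] that a tie is an error. The construction for the middle term of (2), the case $m=0$, and Corollary 5 do not use this convention.

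## 4. Conclusion

In this paper, the generalization gap of the NN classifier with a learned Mahalanobis metric has been bounded in terms of leave-one-out hypothesis margins, and the bound has been shown to be optimal up to logarithms. A low rank helps in two ways: it reduces the factor $l$, and it reduces the exponent of the inverse margin. The exact logarithmic factors, and margins based on averages of several hits and misses, remain to be studied.

## Appendix A. A proof for Lemma 1

The moments of $R$ are estimated by adding test points and using exchangeability, as in [14]. The proof also uses the sample compression argument of [15] and an encoding in the style of Kleitman and Winston [16]. Two elementary lemmas come first.

**Lemma 6.** *Let $\mu$ be a probability measure, $F$ a measurable set, and $\varrho$ a real function whose law under $\mu$ has no atoms. Let $\emptyset=U_0\subseteq U_1(w_1)\subseteq U_2(w_1,w_2)\subseteq\cdots$ be jointly measurable sets of measure at most $\phi$. Then the tuples $(w_1,\dots,w_p)\in F^p$ with $\varrho(w_1)>\dots>\varrho(w_p)$ and $w_j\notin U_{j-1}$ for all $j$ have $\mu^p$-measure at least $(\mu(F)-\phi)_+^p/p!$.*

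**Proof.** The case $p=1$ is clear. For $p>1$, fix $w_1\in F$, and put $F_1=\{w\in F:\varrho(w)<\varrho(w_1)\}$ and $s(w_1)=\mu(F_1)$. Apply the induction hypothesis to $F_1\setminus U_1$, the sets $U_{j+1}\setminus U_1$, and the bound $\phi-\mu(U_1)$. The admissible continuations of $w_1$ have measure at least $(s(w_1)-\phi)_+^{p-1}/(p-1)!$. Since $\varrho$ has no atoms, $s$ maps $\mu|_F$ to Lebesgue measure on $[0,\mu(F)]$. Integration completes the proof. □

**Lemma 7.** *Let $I$ be a finite set, $\pi:I\to I$, and $I_1\subseteq I$. For integers $p\ge1$ and $v\ge0$, at most $\binom{v+2p}{p}$ sets $A\subseteq I_1$ of size $p$ satisfy*

$$\pi(A)\cap A=\emptyset\qquad\text{and}\qquad\#\{i\in I_1\setminus A:\pi(i)\notin A\}\le v.$$

**Proof.** Choose one root on each cycle of $\pi$. Order $I$ so that $\pi(i)$ precedes $i$ whenever $i$ is not a root. Scan $I$ in this order, and ask whether $i\in A$ exactly when $i\in I_1$ and either $i$ is a root or $\pi(i)\notin A$. An element that is not asked about is outside $A$. Hence the sequence of answers determines $A$.

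There are exactly $p$ positive answers. At most $v$ negative answers have $\pi(i)\notin A$. The other negative answers occur at roots with $\pi(i)\in A$. There are at most $p$ of these, since distinct roots have distinct images. Padding with negative answers gives a sequence of length $v+2p$ with exactly $p$ positive entries. □

Now Lemma 1 can be proved. Attach to every point an independent uniform mark $\xi\in[0,1]$. Replace $\psi$ by $\psi+(\xi+\xi')/3$ and $E$ by $E+[0,1)$. This preserves symmetry, $R$, and $V$, and nearest neighbors become almost surely unique. Let $\mu$ be the law of a marked point, and put

$$\varrho(w)=\psi(w,\mathcal X),\qquad F=\{w:\varrho(w)\in E\},\qquad O(w)=\{w':\psi(w,w')<\varrho(w)\}.$$

Given $\mathcal X$, the law of $\varrho$ has no atoms, and $\mu(F)=R$.

Fix integers $v\ge0$ and $p\ge1$, let $\phi=4p\Lambda/N$, and draw $w_1,\dots,w_p$ from $\mu$ independently of each other and of $\mathcal X$. Call this tuple *heavy* if $\mu(\bigcup_jO(w_j))>\phi$. Call it *isolated* if it belongs to $F^p$ and $w_j\notin O(w_i)$ for all $i\ne j$.

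*Step 1: $P(\text{heavy})\le N^{-p}$.* We may assume $\phi<1$, so that $p<N/2$. Condition on the tuple. There are $N^p$ choices for the indices of its nearest training points. For each choice, the union of the corresponding open balls is determined by at most $p$ training points, and all other training points must avoid it. Therefore,

$$P(\text{heavy})\le N^p(1-\phi)^{N-p}\le N^pe^{-\phi N/2}=N^{-p}.$$

*Step 2: $(R-\phi)_+^p\le P(\text{isolated}\mid\mathcal X)+P(\text{heavy}\mid\mathcal X)$.* Let $U_j=\bigcup_{i\le j}O(w_i)$ if this union has measure at most $\phi$, and let $U_j=U_{j-1}$ otherwise. Consider a tuple that is counted in Lemma 6 and is not heavy. For $i<j$ it satisfies $\psi(w_i,w_j)\ge\varrho(w_i)>\varrho(w_j)$, so it is isolated by the symmetry of $\psi$. Being heavy and being isolated are invariant under permutations. Summing over the $p!$ orders proves the claim.

*Step 3: $P(\text{isolated},\,V\le v)\le((v+2p)/N)^p$.* Pool the $N+p$ points. Let $\pi$ be the nearest neighbor map of the pool, and let $I_1$ consist of the points whose dissimilarity to their nearest neighbor lies in $E$. Given the unordered pool, the set $A$ of test points is a uniformly random subset of size $p$.

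If the tuple is isolated, then $A\subseteq I_1$ and $\pi(A)\cap A=\emptyset$. Every $i\in I_1\setminus A$ with $\pi(i)\notin A$ is counted by $V$. By Lemma 7, the probability is at most $\binom{v+2p}p/\binom{N+p}p\le((v+2p)/N)^p$.

The three steps give

$$\mathbb E\big[(NR-4p\Lambda)_+^p\,\mathbf 1\{V\le v\}\big]\le(v+2p)^p+1\le(v+3p)^p.$$

By Markov's inequality, the event that $V\le v$ and $NR>4p\Lambda+(v+3p)e^{t/p}$ has probability at most $e^{-t}$. Choose $p=\lceil t+\sqrt{vt/\Lambda}\,\rceil$. Then $e^{t/p}\le1+2t/p\le3$, and

$$4p\Lambda+(v+3p)e^{t/p}\le v+\frac{2vt}p+13p\Lambda\le v+15\sqrt{vt\Lambda}+26t\Lambda.$$

A union bound over $v=0,\dots,N$ completes the proof. □

## Appendix B. A proof for Theorem 2

Gaussian perturbation combined with a change of measure is taken from the PAC-Bayesian margin bounds [17,18]. Packing estimates for nearest neighbor distances are also classical; see, e.g., [19]. Here, perturbations of different sizes are merged into one dissimilarity, in such a way that the errors at short distances depend only on the coarse perturbations.

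Rescale the data so that $r=1/2$. Then all distances are at most one, and $\theta=1/a$. Put $\lambda=\ln(1/\delta)$. By enlarging $C$, we may assume $N\ge100$. Only $l\le N$ and $a\le N$ need to be considered, since otherwise $\Phi>N$. We will use $1/\omega=1/2+1/q$ and $l^{1/q}\le2$.

Let $H$ be the set of integer powers of two in $[N^{-3},1]$. Fix $l\le N$ and an accuracy $\eta\in H$. Put $\rho_{-1}=0$ and, for $j\ge0$,

$$\rho_j=\begin{cases}2^{j+1}\sqrt\eta,&l\le\Lambda,\\ 2^{j+2},&l>\Lambda,\end{cases}\qquad\qquad K_j=\frac{300\,l\Lambda\rho_j^2}{\eta^2}.$$

For $j\ge0$, the ratio $\rho_j^2/\eta$ is an integer and is at least $4$. Let $J$ be the least $j\ge0$ with $\rho_j\ge4\eta^{2/(q+2)}$. Then $J+2\le4\Lambda\le N$. Moreover, $J=1$ if $q=2$, and $J=0$ if $l>\Lambda$.

We also have $\rho_J\le C\eta^{2/(q+2)}$. For $l\le\Lambda$ this follows from the minimality of $J$, and for $l>\Lambda$ it follows from $\eta^{2/(q+2)}\ge e^{-6}$. Consequently,

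$$\sum_{j=0}^{J+1}K_j\le C\,l\Lambda\,\eta^{-\omega},\qquad(8/\rho_{J+1})^q\le\eta^{-\omega}.\tag{B.1}$$

**Lemma 8.** *There are a distribution $P_0$ on tuples of matrices $\mathbf W=(\mathbf W_0,\dots,\mathbf W_J)$ and symmetric functions $d_{\mathbf W}(\mathbf x,\mathbf x')\in[0,\rho_J^2]$, depending neither on $\mathcal X$ nor on $\mathbf M$, such that $\min\{d_{\mathbf W},\rho_j^2\}$ is determined by $\mathbf W_0,\dots,\mathbf W_j$ for $0\le j\le J$. In addition, for every $\mathbf M\in\mathfrak M_l$ there is a distribution $Q$ of $\mathbf W$ with two properties.*

*(i) If an event $\mathcal B$ is determined by $\mathbf W_0,\dots,\mathbf W_j$, then $Q(\mathcal B)^2\le e^{K_j}P_0(\mathcal B)$.*

*(ii) Fix $\mathbf x,\mathbf x'$ in the ball, and let $d=\|\mathbf x-\mathbf x'\|^2_{\mathbf M}$. With $Q$-probability at least $1-N^{-6}$, the pair is accurate in the following sense: $d_{\mathbf W}\le d+\eta$, and $d_{\mathbf W}\ge d-\eta$ unless $d_{\mathbf W}=\rho_J^2$.*

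**Proof.** If a matrix with i.i.d. $\mathcal N(0,\sigma^2)$ entries is shifted by $\mathbf A$, the likelihood ratio has second moment $\exp(\|\mathbf A\|_F^2/\sigma^2)$ under the unshifted law. By the Cauchy–Schwarz inequality, (i) holds if these exponents for $\mathbf W_0,\dots,\mathbf W_j$ sum to at most $K_j$. Write $\mathbf v=\mathbf x-\mathbf x'$.

*Case 1: $l>\Lambda$.* Here $J=0$. Under $P_0$, let $\mathbf W_0$ be an $n\times n$ matrix with i.i.d. $\mathcal N(0,\sigma^2)$ entries, where $\sigma=\eta/(4\sqrt\Lambda)$. Under $Q$, shift it by $\mathbf M$. Let $d_{\mathbf W}$ be $\mathbf v^T\mathbf W_0\mathbf v$ clipped to $[0,\rho_0^2]$.

Property (i) follows from $\|\mathbf M\|_F^2/\sigma^2\le16l\Lambda/\eta^2\le K_0$. Under $Q$, the variable $\mathbf v^T\mathbf W_0\mathbf v-d$ is a centered Gaussian of variance at most $\sigma^2$. Its absolute value exceeds $\eta$ with probability at most $2N^{-8}$. Clipping does not increase the error, so (ii) holds.

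*Case 2: $l\le\Lambda$.* Write $\mathbf M=\mathbf L\mathbf L^T$, where $\mathbf L$ is $n\times l$ and $\|\mathbf L\|_F^2\le l$. Under $P_0$, let the $\mathbf W_j$ be independent $n\times l$ matrices with i.i.d. $\mathcal N(0,\sigma_j^2)$ entries, where $\sigma_j=\eta/(15\rho_j\sqrt\Lambda)$. Under $Q$, shift each of them by $\mathbf L$. Property (i) follows from $\sum_{i\le j}l/\sigma_i^2\le K_j$.

Put $s_j=\|\mathbf W_j^T\mathbf v\|_2$. If some $0\le j\le J$ has $s_j\le\rho_j$, take the least such $j$ and set $d_{\mathbf W}=\max\{s_j^2,\rho_{j-1}^2\}$. Otherwise set $d_{\mathbf W}=\rho_J^2$. The matrices $\mathbf W_0,\dots,\mathbf W_j$ either determine $d_{\mathbf W}$ or show that $d_{\mathbf W}\ge\rho_j^2$, as required.

A standard Gaussian vector in $\mathbb R^l$ has norm greater than $\sqrt l+4\sqrt\Lambda$ with probability at most $N^{-8}$. Hence, with $Q$-probability at least $1-N^{-6}$,

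$$|s_j-\sqrt d|\le5\sqrt\Lambda\,\sigma_j=\frac{\eta}{3\rho_j}\le\rho_j\qquad(0\le j\le J).$$

On this event, $s_j\le\rho_j$ implies $|s_j^2-d|\le\eta$, and $s_j>\rho_j$ implies $\rho_j^2\le d+\eta$. These two implications give (ii). □

Next, the labels are built into the dissimilarity. Define

$$\psi_{\mathbf W}(z,z')=2\lfloor d_{\mathbf W}(\mathbf x,\mathbf x')/\eta\rfloor+5\cdot\mathbf 1\{y=y'\}.$$

This value is odd for hits and even for misses. Put $b_j=2\rho_j^2/\eta$. For $0\le j\le J$, let $E_j$ be the set of even integers in $[b_{j-1},b_j)$, and let $E_{J+1}$ be the set of all integers that are at least $b_J$. Write

$$R_j=R(\psi_{\mathbf W},E_j),\qquad V_j=V(\psi_{\mathbf W},E_j).$$

For $j\le J$, these quantities depend on $\psi_{\mathbf W}$ only through $\min\{\psi_{\mathbf W},b_j\}$. Given $\mathcal X$, they are therefore determined by $\mathbf W_0,\dots,\mathbf W_j$. For $\mathbf M\in\mathfrak M_l$, also write

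$$u=N\,er(\mathbf M),\qquad m_\gamma=\#\{i:\Delta_{\mathbf M}(z_i,\mathcal X^{\setminus i})\le\gamma\}.$$

**Lemma 9.** *Suppose that all pairs of training vectors are accurate, and that the points $z$ for which some pair $(\mathbf x,\mathbf x_i)$ is inaccurate have $\mathcal D$-measure at most $1/N$. Then*

$$u\le1+\sum_{j=0}^{J+1}NR_j,\qquad\sum_{j=0}^JV_j\le m_{5\eta},\qquad V_j\le(8/\rho_j)^q\quad(1\le j\le J+1).$$

**Proof.** For an accurate pair, let $k=\lfloor d_{\mathbf W}/\eta\rfloor$. Then $d\ge(k-1)\eta$. If $\psi_{\mathbf W}<b_J$, then also $d<(k+2)\eta$.

First, let all pairs $(\mathbf x,\mathbf x_i)$ be accurate, and suppose that $\psi_{\mathbf W}(z,\mathcal X)$ lies in no $E_j$. This minimum is then odd and less than $b_J$, so it is attained by a hit, with values $k$ and $d$. Every miss, with values $k'$ and $d'$, has $2k'>2k+5$. Thus $d'\ge(k+2)\eta>d$, and $z$ has a positive margin. This proves the first inequality.

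Second, suppose that $\psi_{\mathbf W}(z_i,\mathcal X^{\setminus i})\in E_j$ for some $j\le J$. The minimum is attained by a miss, with values $k$ and $d$. Every hit has $2k'+5>2k$, so $d'\ge(k-3)\eta>d-5\eta$. Hence $z_i$ is counted by $m_{5\eta}$. The sets $E_j$ are disjoint, which gives the second inequality.

Third, let $z_i$ be counted by $V_j$ with $j\ge1$. Its pair with any other training sample has $2k+5\ge b_{j-1}$, so $k\ge\rho_{j-1}^2/\eta-2$. Therefore,

$$d\ge\rho_{j-1}^2-3\eta\ge(\rho_j/4)^2.$$

This is impossible if $\rho_j>4$. Otherwise, write $\mathbf M=\mathbf L\mathbf L^T$ with $\mathbf L$ of size $n\times l$. The vectors $\mathbf L^T\mathbf x_i$ counted by $V_j$ are $\rho_j/4$-separated and lie in a ball of radius $1/2$ in $\mathbb R^l$. Comparing volumes gives $V_j\le(1+4/\rho_j)^l\le(8/\rho_j)^q$. □

**Lemma 10.** *With probability at least $1-\delta$, for all $l\le N$, $\eta\in H$, and $\mathbf M\in\mathfrak M_l$ with $u\ge1$,*

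$$u-m_{5\eta}\le C\left(\Lambda\sqrt{u\,(l/\eta+\lambda)}+\Lambda^{1+\frac2q}\,\frac{\sqrt l}{\eta}\,u^{\frac12-\frac1q}+\Lambda^2\lambda\right).\tag{B.2}$$

**Proof.** For $0\le j\le J+1$, put $t_j=K_j+\lambda+9\Lambda\le2K_j+\lambda$. Given $\mathcal X$, let $\mathcal B_j$ be the set of $\mathbf W$ for which (1) fails for $(\psi_{\mathbf W},E_j,t_j)$. Lemma 1 and Fubini's theorem give $\mathbb E\,P_0(\mathcal B_j)\le2Ne^{-t_j}$. There are at most $N^3$ triples $(l,\eta,j)$. By Markov's inequality, with probability at least $1-\delta$, all of them satisfy

$$P_0(\mathcal B_j)\le2N^4e^{-t_j}/\delta=2N^{-5}e^{-K_j}.$$

This event does not involve $\mathbf M$. Fix a training set in it, and fix any $l$, $\eta$, and $\mathbf M$.

Lemma 8(i) gives $Q(\mathcal B_j)\le N^{-2}$ for every $j$; for $j=J+1$, use $K_J\le K_{J+1}$. By Lemma 8(ii), each hypothesis of Lemma 9 fails with $Q$-probability at most $N^{-4}$, the first by a union bound and the second by Markov's inequality. Hence some $\mathbf W$ satisfies both hypotheses and lies outside every $\mathcal B_j$. For this $\mathbf W$,

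$$u\le1+\sum_{j=0}^{J+1}\Big(V_j+15\sqrt{V_jt_j\Lambda}+26t_j\Lambda\Big).$$

We may assume $m_{5\eta}\le u$, so that $\sum_{j\le J}V_j\le u$. Bound the square root for $j=J+1$ by $V_{J+1}+t_{J+1}\Lambda$. Lemma 9, (B.1), and $\sum_{j\le J}\sqrt{V_j}\le\sqrt{4\Lambda u}$ then yield

$$u-m_{5\eta}\le C\left(\frac{\Lambda\sqrt l}{\eta}\sum_{j=0}^J\rho_j\sqrt{V_j}+\Lambda\sqrt{u\lambda}+\Lambda^2\lambda+\Lambda^2l\,\eta^{-\omega}\right).\tag{B.3}$$

The sum is split into three parts, with $\rho_*=8u^{-1/q}$.

- The term $j=0$ is at most $2\sqrt{\eta u}$ if $l\le\Lambda$. If $l>\Lambda$, it is at most $4\sqrt u\le4e\,u^{1/2-1/q}$, since $u\le N$.
- The terms with $j\ge1$ and $\rho_j\le\rho_*$ sum to at most $2\rho_*\sqrt u$.
- A term with $j\ge1$ and $\rho_j>\rho_*$ is at most $\rho_j(8/\rho_j)^{q/2}=\rho_*\sqrt u\,(\rho_*/\rho_j)^{q/2-1}$. For $q\ge3$, these bounds decrease geometrically with ratio at most $2^{-1/2}$. For $q=2$, there is at most one such term, because $J=1$.

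Thus, $\sum_{j\le J}\rho_j\sqrt{V_j}\le C(\sqrt{\eta u}+u^{1/2-1/q})$.

Finally, the left-hand side of (B.3) is at most $u$. Its last term $Y=\Lambda^2l\eta^{-\omega}$ can therefore be replaced by

$$\min\{u,Y\}\le u^{1-1/\omega}Y^{1/\omega}\le2\Lambda^{1+\frac2q}\,\frac{\sqrt l}\eta\,u^{\frac12-\frac1q}.$$

This proves (B.2). □

It remains to pass to the clipped loss. Work on the event of Lemma 10, which does not depend on $\theta$. We may assume $u\ge1$. Since $\mathcal L_\theta(t)=\theta^{-1}\int_0^\theta\mathbf 1\{t\le\gamma\}\,d\gamma$,

$$u-m=\frac1\theta\int_0^\theta(u-m_\gamma)\,d\gamma.$$

The interval $(0,\theta/N)$ contributes at most one. For $\theta/N\le\gamma\le\theta$, choose the power of two $\eta$ with $5\eta\le\gamma<10\eta$. Since $\theta\ge1/N$, we have $\eta\in H$. Also, $m_\gamma\ge m_{5\eta}$. Integrating (B.2) gives

$$u-m\le C\left(1+\Lambda\sqrt{u(la+\lambda)}+\Lambda^{2+\frac2q}\sqrt l\,a\,u^{\frac12-\frac1q}+\Lambda^2\lambda\right).\tag{B.4}$$

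If $u\le2m$, then (3) follows by substituting $2m$ for $u$ on the right-hand side. If $u>2m$, the left-hand side exceeds $u/2$, so $u$ is at most a constant times one of the four terms. Solving for $u$ in each case gives

$$u\le C\max\Big\{\Lambda^2(la+\lambda),\ \big(\Lambda^{2+\frac2q}\sqrt l\,a\big)^{\omega}\Big\}\le C\Lambda^4(la^\omega+\lambda),$$

because $1\le\omega\le2$ and $(2+2/q)\omega\le4$. This also implies (3). □

## Appendix C. Proofs for Theorem 4 and Corollary 5

As in the lower bounds of [20,12], errors are placed on parts of the distribution that are underrepresented in the sample. The task here is to find configurations in which a metric of rank $l$ can control as many such parts as possible. Rescale so that $r=1$ and $\theta=4/a$, and use the labels $\pm1$.

**The parameters.** Put $\epsilon=2^{-15}$ and

$$m'=\max\{m,la^\omega\},\qquad\kappa=\max\{a,\ a^2(m')^{-2/q}\},\qquad k=\lfloor\epsilon\kappa\rfloor,\qquad G=lk.$$

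Let $b=1$ if $m\le la^\omega$, and let $b=\lfloor m/(16G)\rfloor$ otherwise. Put $K=Gb$.

Since $2-2\omega/q=\omega$, we have $\kappa\le a^\omega$, and hence $G\le\epsilon m'$. If $m\le la^\omega$, we also have $\kappa\ge a^\omega/4$. It follows in both cases that

$$G\ge\max\{4096,\ \epsilon l\kappa/2\},\qquad\frac{\epsilon m'}8\le K\le\frac{m'}{16}\le\frac N{16\Lambda}.$$

Each of the first two terms of $\Phi(m)$ is at most $\sqrt{l\kappa m'}$. Moreover, $\sqrt{l\kappa m'}\ge\sqrt l\,a\,(la^\omega)^{1/2-1/q}\ge la^\omega/2$. Thus $\Phi(m)\le4\sqrt{l\kappa m'}$, and

$$G\sqrt b=\sqrt{GK}\ge\epsilon\,\Phi(m)/16.$$

It therefore suffices to find, with probability at least $3/4$, a projection $\mathbf M$ such that

$$N\hat{er}^\theta_{loo}(\mathbf M)\le K\cdot\mathbf 1\{b>1\},\qquad N\big(er(\mathbf M)-\hat{er}^\theta_{loo}(\mathbf M)\big)\ge G\sqrt b/24.\tag{C.1}$$

**The metrics.** The sample space is $\mathbb R^l\times\mathbb R^G$, whose dimensionality is at most $2la^\omega$. Let $\mathbf f_1,\dots,\mathbf f_G$ be the standard basis of $\mathbb R^G$. Let $\mathbf u_1,\dots,\mathbf u_G$ list each standard basis vector $\mathbf e_i$ of $\mathbb R^l$ exactly $k$ times. For $s\in\{-1,1\}^G$, define

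$$\mathbf A_s\mathbf f_g=\frac{s_g\mathbf u_g}{\sqrt k},\qquad\mathbf L_s^T=\frac1{\sqrt2}\,[\,\mathbf I\ \ \mathbf A_s\,],\qquad\mathbf M_s=\mathbf L_s\mathbf L_s^T.$$

Since $\mathbf A_s\mathbf A_s^T=\mathbf I$, we have $\mathbf L_s^T\mathbf L_s=\mathbf I$. Hence $\mathbf M_s$ is an orthogonal projection of rank $l$. Call $\mathbf p+\mathbf A_s\mathbf w$ the *image* of $(\mathbf p,\mathbf w)$. The squared $\mathbf M_s$-distance is half the squared Euclidean distance between images.

**The distributions.** Each distribution is supported on finitely many *anchors* and *probes* in the unit ball. The probes have label $+1$ and total mass $K/N$, and they are divided into $G$ groups. In each of the two cases below, a statistic $Y_g$ is defined for each group. We take $\mathbf M=\mathbf M_s$ with $s_g=-1$ exactly when $Y_g>0$. Margins are computed on the event that every anchor occurs at least twice in $\mathcal X$.

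*Case 1: $\kappa>2^{12}a$.* Then $\omega>1$, so $q=l$ and $K^{2/l}\le(m')^{2/l}=a^2/\kappa$. Put $\rho=K^{-1/l}/16$ and $h=\theta/(2\rho)$. From

$$\rho^2\ge\frac{\kappa}{256a^2}\ge\max\{4\theta,\ k\theta^2\},$$

we obtain $h\le\rho/8$ and $h\sqrt k\le1/2$.

By comparing volumes, a maximal $8\rho$-separated subset of the ball of radius $1/2$ about the origin in $\mathbb R^l$ has at least $(16\rho)^{-l}=K$ points. Choose $K$ of them as centers, and divide them into $G$ groups of size $b$. A center $\mathbf c$ in group $g$ carries

- two anchors $(\mathbf c\pm\rho\mathbf u_g,\mathbf 0)$ with labels $\pm1$, and
- one probe $(\mathbf c,h\sqrt k\,\mathbf f_g)$ of mass $1/N$, whose image is $\mathbf c+s_gh\mathbf u_g$.

The anchors share the remaining mass equally.

Images belonging to different centers are at least $6\rho$ apart. A point with a copy among the prototypes has margin at least $(\rho-h)^2/2\ge\theta$. A probe of group $g$ without such a copy has margin

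$$\tfrac12\big((\rho+s_gh)^2-(\rho-s_gh)^2\big)=s_g\theta.$$

Thus losses occur only in groups with $s_g=-1$. In such a group, the test errors are the probes absent from $\mathcal X$, and the leave-one-out errors are the probes occurring exactly once.

Let $Y_g$ be the number of absent probes in group $g$ minus the number of its probes occurring exactly once. Then $N(er-\hat{er}^\theta_{loo})=\sum_g(Y_g)_+$ and $N\hat{er}^\theta_{loo}\le K$. If $b=1$, then $s_g=-1$ only for absent probes, so $\hat{er}^\theta_{loo}=0$.

*Case 2: $\kappa\le2^{12}a$.* Put $h=\sqrt{\theta/2}$. Since $k\le a/8$, we have $h\sqrt k\le1/2$. The distribution consists of

- one probe $(h\mathbf u_g,h\sqrt k\,\mathbf f_g)$ of mass $b/N$ for each $g$, whose image is $(1+s_g)h\mathbf u_g$;
- one anchor with label $-1$ at the origin, of mass $10/N$;
- $l$ anchors $(2h\mathbf e_i,\mathbf 0)$ with label $+1$, which share the remaining mass equally.

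In this case, we also require that the negative anchor occur at most $100$ times.

The positive anchors and the probes with $s_g=1$ have margin $2h^2=\theta$. A probe with $s_g=-1$ has a miss at distance zero, so its loss is one. Let $Y_g$ be $b$ minus the number of occurrences of probe $g$. Then

$$N(er-\hat{er}^\theta_{loo})\ge\sum_g(Y_g)_+-100,\qquad N\hat{er}^\theta_{loo}\le G(b-1)+100\le K.$$

If $b=1$, no sampled probe has its image at the origin. The negative anchor then has margin $\theta$ as well, so $\hat{er}^\theta_{loo}=0$.

**The probability estimates.** There are at most $2K\le N$ anchors. Apart from the negative anchor of Case 2, each has mass at least $1/(4K)\ge4\Lambda/N$. Each of these occurs fewer than twice with probability at most

$$N(1-4\Lambda/N)^{N-1}\le N^{-2}.\tag{C.2}$$

The negative anchor of Case 2 occurs fewer than twice with probability at most $11e^{-9}$. By Chebyshev's inequality, it occurs more than $100$ times with probability at most $10/90^2$. Since $N\ge16G$, the requirements on the anchors fail with probability at most $0.01$.

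The total number of sampled probes has distribution $\mathrm{Bin}(N,K/N)$. We use the bound of Barbour and Hall [21] that the total variation distance between $\mathrm{Bin}(N,p)$ and $\mathrm{Poisson}(Np)$ is at most $p$. Given their total, the probe counts are multinomial. They can therefore be replaced by independent Poisson variables with the same means, at a cost of at most $K/N\le1/16$ in probability.

In the Poisson model, the $Y_g$ are i.i.d., and each is distributed as a sum of $b$ independent copies of a centered variable $\zeta$. With $Z\sim\mathrm{Poisson}(1)$, we have $\zeta=\mathbf 1\{Z=0\}-\mathbf 1\{Z=1\}$ in Case 1 and $\zeta=1-Z$ in Case 2. In both cases, $v=\mathbb E\zeta^2\in[1/2,1]$ and $\mathbb E\zeta^4\le4v^2$. Hence $\mathbb EY_g^2=bv$ and $\mathbb EY_g^4\le4b^2v^2$. Hölder's inequality gives

$$\mathbb E(Y_g)_+=\frac12\mathbb E|Y_g|\ge\frac{(\mathbb EY_g^2)^{3/2}}{2(\mathbb EY_g^4)^{1/2}}\ge\frac{\sqrt b}6.$$

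Since $\operatorname{Var}((Y_g)_+)\le b$, Chebyshev's inequality shows that $\sum_g(Y_g)_+\ge G\sqrt b/12$ except with probability at most $144/G<0.04$. Also, $100\le G\sqrt b/24$. Thus (C.1) holds with probability at least $1-0.01-1/16-0.04>3/4$, and Theorem 4 is proved. □

**Proof of Corollary 5.** For the upper bound, apply Theorem 2 with $m=0$, use $\Phi(0)\le2la^\omega$, and integrate the tail bound. The event that no matrix has zero clipped error adds at most $1/N$ to the expected error.

For the lower bound, use the construction above with $m=0$, so that $b=1$ and $G=K\ge\epsilon la^\omega/8$. For each $s\in\{-1,1\}^G$, define $\mathcal D_s$ by giving probe $g$ the label $s_g$ and letting all anchors share the remaining mass equally. By (C.2), every anchor occurs at least twice with probability at least $1-1/N$. On this event, $\mathbf M_s$ gives every training sample a margin of at least $\theta$. Indeed, the image of each probe is displaced by $h$ toward the anchor with its own label in Case 1, and coincides with the image of such an anchor in Case 2. Hence every $\mathcal D_s$ is separable.

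Now choose $s$ uniformly at random. The label of a probe that is absent from the training set is uniform given the training set. For any algorithm, the expected error averaged over $s$ is therefore at least

$$\frac G{2N}\Big(1-\frac1N\Big)^N\ge\frac G{8N}\ge\frac{\epsilon\,la^\omega}{64N}.$$

Some $s$ attains at least this value. □
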